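# Distributed Expectile Regression at Extreme Levels: Rounds of Communication With and Without the Linear Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** At a level $\tau$ close to one, a single machine may hold fewer tail observations than there are covariates. In this article, we study how many rounds of communication expectile regression then needs. Let $K$ machines hold $n$ i.i.d. observations each in dimension $p$, and put $N=nK$ and $\kappa=\tau/(1-\tau)$. We assume a well-conditioned design with bounded leverage and a small-ball property, a bounded coefficient vector, and a bounded normalized risk. Suppose first that the conditional expectile is linear, that the error tail has margin $s$, and that $N\gtrsim\kappa ps^{-2}\log^8N$. Then a trimmed score algorithm attains the pooled squared-error rate $\kappa p/N$, up to one logarithm, in $O(s^{-2}\log^6N)$ rounds of $O(p\log N)$ bits per machine, for every $n$ and $K$. Without the margin condition, it attains squared error $O(s)$. If linearity is not assumed and $N\gtrsim\kappa p\log N$, the same near-pooled rate is attainable in $O((1+\sqrt{\kappa p/n})\log N)$ rounds. However, every protocol with $B\ge p$ bits per message then needs order $\min\{(\kappa p/n)^{1/2},(\kappa p/KB)^{1/5},p^{1/3}\}/\log^2N$ rounds, even to reach squared error $c/\log N$. Correct specification can therefore reduce the number of rounds from polynomial to polylogarithmic.

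**INDEX TERMS** Expectile regression, extreme level, distributed statistical learning, round complexity, model misspecification.

## I. INTRODUCTION

Expectile regression, introduced by Newey and Powell [1], fits a linear function by asymmetric least squares. In risk measurement, the levels of interest are close to one [2]. Such levels call for very large samples, which are often stored on many machines. The cost of estimation then depends heavily on the number of rounds of communication.

Averaging local estimators [3] takes one round but retains their bias. The methods of Shamir et al. [4], Jordan et al. [5] and Fan et al. [6] instead correct a local loss by a global gradient and iterate. Hu, Li and Wu [7] brought this surrogate loss to expectile regression, and solved it on the master machine by their IL-ADMM algorithm. They aimed to match the pooled estimator in a few rounds without relying on an invertible Hessian. Their theory keeps the level and the dimension fixed.

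The difficulty with the Hessian becomes severe as $\tau\to1$. Positive residuals receive $\kappa=\tau/(1-\tau)$ times the weight of negative ones, and a machine may see only about $n/\kappa$ of them. When this number is below $p$, the local Hessian need not approximate the global one. The best general guarantee known to us is that of Lee et al. [8]. Up to logarithms, it gives $\sqrt{\kappa p/n}$ rounds here, provided that each machine also stores a resampled data set. Their matching lower bound concerns a class of first-order methods. The multi-round lower bounds of Arjevani and Shamir [9] also restrict the algorithm, and do not cover randomly partitioned data. Those authors ask for multi-round bounds without structural assumptions. Dagan and Feldman [10] prove unrestricted lower bounds for non-interactive protocols.

We show that the answer depends on whether the linear model is true.

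- Without the model, the order $\sqrt{\kappa p/n}$ is optimal up to logarithms among all protocols on i.i.d. data, provided that $p$ is large enough and the messages are short enough (Theorems 3 and 4).
- Under the model, this barrier disappears. With a tail margin that is at least inverse polylogarithmic, polylogarithmically many rounds give the pooled rate up to a logarithm (Theorem 1). With more data, they give the pooled estimator itself (Theorem 2).

The reason is that a correctly specified coefficient does not change when observations are discarded according to their covariates. The parts of the design that make the loss badly conditioned have small probability, and they can be located quickly and set aside. Under misspecification, those same parts can determine the minimizer.

Several of our tools have earlier sources. Filtering along random power iterates, with a trace potential, comes from robust statistics [11], [12]. Reweighting rows at each iteration was used for semi-random linear models by Kelner et al. [13]. Algorithm 2 adapts accelerated variance reduction [8], [14], [15], and we include it to have an upper bound in exactly the model of our lower bound. That lower bound combines Nesterov's chain [16] with pointer chasing [17] and the rectangle property of protocols, used for distributed estimation in [18]. Pointer chasing under random partitions was studied in [19]. Here each pointer is seen by a constant fraction of all machines, and we give a direct proof for that case.

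The article is organized as follows. Section II describes the problem, and Section III presents the algorithms. Section IV states the conditions and results. Section V discusses their limits, and the Appendix contains the proofs.

## II. EXTREME-LEVEL EXPECTILE REGRESSION WITH DISTRIBUTED DATA

Let $y$ be a response and $x\in\mathbb R^p$ a vector of covariates. Each of $K$ machines stores $n$ independent copies of $(x,y)$, and $N=nK$. The first machine is the master. By a change of sign we may take $\tau\ge1/2$. Write $r_\pm=\max(\pm r,0)$. Dividing the usual expectile loss by $2(1-\tau)$ gives

$$
\phi(r)=\tfrac12(\kappa r_+^2+r_-^2),\qquad \psi(r)=\phi'(r)=\kappa r_+-r_-,\qquad \psi^2\le2\kappa\phi. \tag{1}
$$

Define the population and global losses

$$
L(\beta)=E\phi(y-x^T\beta),\qquad L_N(\beta)=\frac1N\sum_{i=1}^N\phi(y_i-x_i^T\beta).
$$

The target is the minimizer $\beta_0$ of $L$, and $\varepsilon=y-x^T\beta_0$. The pooled, or oracle, estimator $\tilde\beta$ minimizes $L_N$. The *linear expectile model* states that

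$$
E[\psi(\varepsilon)\mid x]=0. \tag{2}
$$

In one *round*, all machines simultaneously publish messages of $B$ bits. A message may be any function of the sender's data, the earlier messages, and private or public randomness. After the last round, the master computes $\hat\beta$ from the messages and its own data. A broadcast followed by replies, as in [7], counts as two rounds.

Throughout, $N\ge3$, $\kappa p\le N$ and $\ell=\log N$. We write $\|\cdot\|$ for the Euclidean or operator norm. The constant $\chi\ge10$ is the one in the conditions of Section IV, and $\mathcal P$ is the projection onto $\{\|\beta\|\le\chi\}$. Positive constants $c,C$ depend only on $\chi$ and may change from line to line.

## III. TRIMMED SCORE AND ACCELERATED SURROGATE ALGORITHMS

The first algorithm is designed for model (2). It takes a number $s\in(0,1]$ and a shift $a\in\{0,s\}$. At the current iterate $\beta$, put

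$$
r=y-x^T\beta-a,\qquad w=\kappa\min(r_+,1).
$$

For an indicator function $h(x)$, define

$$
S_h=E[h\,w\,xx^T],\qquad W_h=E[h\,w].
$$

We look for an $h$ that discards little probability and makes $\|S_h\|$ not much larger than $1+W_h$. Set

$$
q=\lceil10\ell\rceil,\quad J=4\lceil1+\log_2\{p(\kappa\chi)^{2q}\}\rceil,\quad \theta^2=4\chi^4J,\quad \Lambda=10^7\theta^2.
$$

Thus $J,\Lambda=O(\ell^2)$.

A *probe* of $h$ uses a fresh batch of $\lceil C\kappa p\ell^3\rceil$ observations, with empirical version $\hat S$ of $S_h$. The master draws $\xi\sim N(0,I_p)$ and obtains

$$
v=\hat S^q\xi/\|\hat S^q\xi\|,\qquad \hat\lambda=\|\hat Sv\|, \tag{3}
$$

where $v=0$ if the denominator vanishes. The matrix $\hat S$ is never formed. Each multiplication by it takes one broadcast and one $p$-vector from each machine. All batches are disjoint and fixed in advance, and they may be spread over the machines in any way.

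**Algorithm 1** Trimmed Score Algorithm

Initialize $\beta=0$. Repeat the following steps $R=\lceil C\Lambda\ell/s^2\rceil$ times.

1. Set $h\equiv1$, and draw $j$ uniformly from $\{0,\dots,J-1\}$.
2. Do the following $j$ times: probe $h$, and replace $h(x)$ by $h(x)\,1\{|x^Tv|\le\theta\}$.
3. Probe $h$ once more. Set $\eta=c_1s/\max(\hat\lambda,\Lambda/s)$, where $c_1$ is a small constant.
4. Compute the average $\hat g$ of $h(x)\psi(r)x$ over a fresh batch of $m=\lfloor N/(2R)\rfloor$ observations.
5. Update $\beta\leftarrow\mathcal P(\beta+\eta\hat g)$.

Return $\hat\beta=\beta$.

The second algorithm does not use (2). It makes one stochastic pass over a surrogate loss of the type in [7], adds momentum, and changes the local sample after each pass. Put

$$
A=\kappa\chi p,\quad \mu=\chi^{-2},\quad n'=\min(n,\lfloor\kappa p\rfloor),\quad \alpha=\sqrt{\frac{n'\mu}{4A}},\quad \eta=\frac1{4\alpha A}.
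$$

There are $R'=\lceil2\ell\rceil\lceil16/\alpha\rceil$ passes in total.

**Algorithm 2** Accelerated Surrogate Algorithm

Initialize $b=0$. Run $\lceil2\ell\rceil$ stages. In each stage, set $z=b$ and repeat the following steps $\lceil16/\alpha\rceil$ times.

1. Compute the average gradient $\hat g$ at $b$ over a fresh batch of $m=\lfloor N/(2R')\rfloor$ observations.
2. Choose $n'$ fresh observations stored on one machine, with losses $f_1,\dots,f_{n'}$. Starting from $z_0=z$, that machine computes
$$
u_i=\alpha z_{i-1}+(1-\alpha)b,\qquad z_i=\mathcal P\big(z_{i-1}-\eta\{\nabla f_i(u_i)-\nabla f_i(b)+\hat g\}\big).
$$
3. It publishes $z\leftarrow z_{n'}$ and $b\leftarrow(1-\alpha)b+\frac{\alpha}{n'}\sum_{i=1}^{n'}z_i$.

End the stage by replacing $b$ with the average of the values of $b$ at which its passes began. Return the final $b$.

*Remark 1:* In both algorithms, messages are rounded to $B=O(p\ell)$ bits. We first analyze exact arithmetic, and treat rounding at the end of the Appendix.

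## IV. NONASYMPTOTIC ANALYSIS

We use the following conditions.

**(C1)** $\|x\|^2\le\chi p$ almost surely. For every unit vector $v$, $E(x^Tv)^2\le\chi$ and $E|x^Tv|\ge1/\chi$.

**(C2)** $\|\beta_0\|\le\chi$ and $L(\beta_0)\le\chi$.

**(C3)** The linear expectile model (2) holds.

**(C4)** The error has tail margin $s\in(0,1]$, that is, $\kappa P(\varepsilon>-s\mid x)\le1/s$ almost surely.

Condition (C1) does not require sub-Gaussian covariates. Condition (C2) fixes the unit in which the response is measured. Condition (C4) says that exceedances remain rare when the true hyperplane is lowered by $s$.

For example, let $\varepsilon=\sigma(x)(Z-e_\tau)/e_\tau$. Here $Z$ is centered and independent of $x$, $e_\tau$ is its expectile, $\sigma$ is bounded away from zero and infinity, and $\tau$ is near one. For $Z\sim t(3)$, the risk is bounded and (C4) holds with constant $s$. For normal or centered $\chi^2(2)$ errors, the same holds with $s$ of order $1/\log\kappa$. These are the three error laws simulated in [7].

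Under (C1) and (C2), $E\|\nabla L_N(\beta_0)\|^2\le2\chi^2\kappa p/N$. If $N\ge Cp\ell$, inequality (A.1) below shows that $L_N$ is $\mu/2$-strongly convex with probability at least $1-N^{-2}$. Hence

$$
P(\|\tilde\beta-\beta_0\|^2>t)\le \frac{C\kappa p}{Nt}+N^{-2}. \tag{4}
$$

We call $\kappa p/N$ the pooled rate. It is the actual order of the asymptotic variance of $\tilde\beta$ when $x$ is isotropic and the independent error equals $1$ with probability $1-\tau$ and $-1$ otherwise.

**Theorem 1 (Few Rounds Under the Linear Model):** Assume (C1)–(C3). Let $0<s\le1$ and $N\ge C\kappa p\ell^8/s^2$. For every $n$ and $K$, Algorithm 1 uses at most $C\ell^6/s^2$ rounds with $B=O(p\ell)$.

(i) If (C4) holds with this $s$ and $a=0$, then $E\|\hat\beta-\beta_0\|^2\le C\kappa p\ell/N$.

(ii) If $a=s$, then $E\|\hat\beta-\beta_0\|^2\le Cs$, without (C4).

**Theorem 2 (Oracle Property):** In the setting of Theorem 1(i), follow Algorithm 1 by $\lceil C\ell/s\rceil$ gradient steps on $L_N$ with step size $cs$. With probability at least $1-C\kappa p^2\ell/(s^2N)$, the result lies within $N^{-2}$ of $\tilde\beta$.

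**Theorem 3 (Upper Bound Without the Model):** Assume (C1), (C2) and $N\ge C\kappa p\ell$. Algorithm 2 uses at most $C(1+\sqrt{\kappa p/n})\ell$ rounds with $B=O(p\ell)$, and

$$
E\|\hat\beta-\beta_0\|^2\le C\kappa p\ell/N.
$$

**Theorem 4 (Lower Bound Without the Model):** There is an absolute constant $c>0$ with the following property. Suppose that $B\ge p$ and

$$
1\le T\le\frac c{\ell^2}\min\left\{\Big(\frac{\kappa p}n\Big)^{1/2},\ \Big(\frac{\kappa p}{KB}\Big)^{1/5},\ p^{1/3}\right\}. \tag{5}
$$

For every $T$-round protocol, there is a distribution satisfying (C1), (C2) and $|y|=1$ under which

$$
P\big(\|\hat\beta-\beta_0\|^2\ge c/\ell\big)\ge1/2.
$$

*Remark 2:* Suppose that $N\ge C\kappa p\ell^2$, $B\ge Cp\ell$, and the first term in (5) is the smallest. Then Theorems 3 and 4 determine the number of rounds without the model, up to logarithms, as

$$
1+\sqrt{\frac{p}{n(1-\tau)}}.
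$$

By (4), the lower bound also applies, with different constants, to approximating the pooled estimator.

*Remark 3:* Take $n=p^3$, $K=p$, $\kappa=p^{5/2}$ and $B=Cp\ell$, so that the pooled rate is $p^{-1/2}$. Under (C1) and (C2), reaching squared error $c/\ell$ takes $p^{1/4}$ rounds up to logarithms. Adding only (C3) reduces this to $O(\ell^{10})$, by Theorem 1(ii) with $s=\ell^{-2}$. Adding (C4) with constant $s$ gives squared error $O(p^{-1/2}\ell)$ in $O(\ell^6)$ rounds.

## V. DISCUSSION

Distributed estimation is usually treated as distributed minimization of the pooled loss. At extreme levels, the conditional moment restriction (2) changes the number of rounds that estimation requires. Without it, and in the range (5), no surrogate loss, solver or encoding can work in a few rounds. With it and a tail margin, polylogarithmically many rounds suffice even if most machines hold no tail observation.

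Three limitations remain. First, we do not know whether (C4) is necessary for reaching the pooled rate in polylogarithmically many rounds. Second, we do not claim that the last two terms in (5) are sharp. Third, the constants and logarithmic powers in Algorithm 1 are large, and we have not studied its numerical performance.

## APPENDIX: PROOFS OF THE THEOREMS

We use the following form of the matrix Bernstein inequality [20]. Let $A_1,\dots,A_m$ be i.i.d. positive semidefinite matrices of order at most $p$, with $\|A_i\|\le b$ and $\|EA_1\|\le\lambda$. Then

$$
P\Big(\Big\|\frac1m\sum_iA_i-EA_1\Big\|\ge t\Big)\le2p\exp\Big\{-\frac{mt^2}{2b(\lambda+t)}\Big\}. \tag{A.1}
$$

### Proof of Theorem 1

Expectations over $(x,y)$ are taken with $\beta$ and $h$ fixed. Call $h$ *congested* if $\|S_h\|>\Lambda(1+W_h)$.

**Lemma 1:** Probe $h$, and put $\lambda=\|S_h\|$ and $h'=h\,1\{|x^Tv|\le\theta\}$.

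(a) With probability at least $1-N^{-2}$, we have $\lambda/4-1\le\hat\lambda\le2\lambda+1$.

(b) If $h$ is congested, then $\operatorname{tr}S_{h'}^{2q}\le\frac12\operatorname{tr}S_h^{2q}$ with probability at least $1/2$.

*Proof:* By (A.1) with $b=\kappa\chi p$, with probability at least $1-N^{-3}$,

$$
\|\hat S-S_h\|\le e:=(1+\lambda)/(100q).
$$

Fix such a batch. Let $\xi_1$ be the coordinate of $\xi$ along a top eigenvector of $\hat S$. With probability at least $1-N^{-3}$, we have $|\xi_1|\ge2^{-q}\|\xi\|$. Since $j\mapsto\|\hat S^j\xi\|$ is log-convex,

$$
\|\hat S\|\ge\hat\lambda\ge(\|\hat S^q\xi\|/\|\xi\|)^{1/q}\ge\|\hat S\|/2.
$$

This proves (a).

For (b), congestion gives $\lambda>1$, so $e\le\lambda/(50q)$. Put $\Phi=\operatorname{tr}S_h^{2q}$ and $F^2=\operatorname{tr}\hat S^{2q}$. Note that $p(0.6\lambda)^{2q}\le\Phi/100$. Applying Weyl's inequality separately to eigenvalues above and below $\lambda/2$ gives $F^2\le2\Phi$.

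We have $S_{h'}\preceq S_h\preceq\hat S+eI$. If $z$ is a unit eigenvector of $S_{h'}$ with eigenvalue $\nu\ge\lambda/2$, Jensen's inequality gives

$$
z^T\hat S^{2q}z\ge(\nu-e)^{2q}\ge\nu^{2q}/2.
$$

Consequently,

$$
\operatorname{tr}(S_{h'}\hat S^{2q})\ge\frac\lambda4\Big(\operatorname{tr}S_{h'}^{2q}-\frac\Phi{100}\Big). \tag{A.2}
$$

For fixed $x$, Markov's inequality for $\|\hat S^q\xi\|^2$ and the bound on the normal density give

$$
P_\xi(|x^Tv|\le2\theta)\le\frac1{100}+\frac{20\,\theta F}{\|\hat S^qx\|}.
$$

The factor $2$ leaves room for rounding. Multiply by $hw\|\hat S^qx\|^2$ and integrate. Since $E[hw\|\hat S^qx\|^2]\le\lambda F^2$, the Cauchy–Schwarz inequality yields

$$
E_\xi\operatorname{tr}(S_{h'}\hat S^{2q})\le\lambda F^2\Big(\frac1{100}+20\theta\sqrt{W_h/\lambda}\Big)\le\frac{\lambda\Phi}{25}.
$$

By (A.2), $E_\xi\operatorname{tr}S_{h'}^{2q}\le0.17\Phi$. Markov's inequality proves (b). ∎

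Imagine running Step 2 for $J$ probes. The potential $\operatorname{tr}S_h^{2q}$ never increases, starts at no more than $p(\kappa\chi)^{2q}$, and exceeds $1$ whenever $h$ is congested. It can therefore be halved at no more than $J/4$ congested indices. By Lemma 1(b), the expected number of congested indices is at most $J/2$. Thus

$$
P(h\text{ in Step 3 is not congested}\mid\beta)\ge1/2. \tag{A.3}
$$

Also, every $h$ that occurs satisfies $P(h(x)=0)\le J\chi/\theta^2=1/(4\chi^3)$.

**Lemma 2:** Assume (C1)–(C3), and either $a=s$, or $a=0$ and (C4). Let $\|\beta\|\le\chi$ and $P(h=0)\le1/(4\chi^3)$. Put $\delta=\beta_0-\beta$ and $g=E[h\psi(r)x]$. There is a number $G\ge c\|\delta\|^2$ such that

$$
\langle g,\delta\rangle\ge G-Ca,\qquad W_h\le G/s+C, \tag{A.4}
$$

$$
\|g\|^2\le C(1+\|S_h\|)G/s,\qquad E\|h\psi(r)x\|^2\le C\kappa p(1+G). \tag{A.5}
$$

*Proof:* Put $t=x^T\delta-a$, so that $r=\varepsilon+t$, and let $\bar\psi=E[\psi(r)\mid x]$. By (C3),

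$$
\bar\psi=E[\psi(\varepsilon+t)-\psi(\varepsilon)\mid x].
$$

Since $\psi$ has slope at least one, $\bar\psi$ has the sign of $t$ and $\bar\psi t\ge t^2$. Moreover, $\bar\psi_-\le E[r_-\mid x]$ and $Er_-^2\le C$. Define

$$
G=E[h\bar\psi t]+aE[h\bar\psi_+]+a.
$$

By (C1) and the Cauchy–Schwarz inequality, $E[h|x^T\delta|]\ge\|\delta\|/(2\chi)$. Since $t^2\ge(x^T\delta)^2/2-a^2$, it follows that $G\ge\|\delta\|^2/(8\chi^2)$. Next,

$$
\langle g,\delta\rangle=E[h\bar\psi(t+a)]=G-a-aE[h\bar\psi_-]\ge G-Ca.
$$

Convexity gives $\phi(r)\le\phi(\varepsilon)+\psi(r)t$, so $E[h\phi(r)]\le\chi+G$. With (1) and (C1), this proves the second bound in (A.5).

Split $h=h_0+h_1$, where $h_1=h\,1\{x^T\delta>s\}$. For both values of $a$, we have $t>0$ where $h_1=1$, and

$$
E[h_1\bar\psi]\le G/s. \tag{A.6}
$$

Now consider points with $h_0=1$.

- If $a=0$, (C4) gives $|\bar\psi|\le2|t|/s$. Hence $\bar\psi\le2$ and $E[h_0\bar\psi^2]\le2G/s$.
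- If $a=s$, then $\bar\psi\le0$. Hence $E[h_0\bar\psi^2]\le C\le CG/s$, because $G\ge s$.

In either case,

$$
\|E[h_0\bar\psi x]\|^2\le CG/s,\qquad W_h\le E[h(\bar\psi+r_-)]\le G/s+C.
$$

Finally, let $\bar w=E[w\mid x]$. For $t>0$,

$$
\bar\psi=t+(\kappa-1)E[\min(r_+,t)\mid x]\le(1+t)(1+\bar w).
$$

For a unit vector $z$, the Cauchy–Schwarz inequality and (A.6) therefore give

$$
\begin{aligned}
(E[h_1\bar\psi\,x^Tz])^2&\le E[h(1+\bar w)(x^Tz)^2]\;E[h_1\bar\psi(1+t)]\\
&\le(\chi+\|S_h\|)\,2G/s.
\end{aligned}
$$

This proves the first bound in (A.5). ∎

We now analyze one iteration. Put $\eta_0=c_1s^2/\Lambda$, so that $\eta\le\eta_0$. The sample size assumption gives $m\ge\kappa p$.

If the last probe satisfies Lemma 1(a), then $\eta(1+\|S_h\|)/s\le9c_1$. The score batch is independent of $(\beta,h,\eta)$. For small $c_1$, Lemma 2 and the nonexpansiveness of $\mathcal P$ show that the new error $\delta^+$ satisfies

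$$
\begin{aligned}
E[\|\delta^+\|^2\mid\beta,h,\eta]&\le\|\delta\|^2-2\eta(G-Ca)+\eta^2\{\|g\|^2+C\kappa p(1+G)/m\}\\
&\le\|\delta\|^2-\eta G+C\eta_0a+C\eta_0^2\kappa p/m.
\end{aligned}
$$

If in addition $h$ is not congested, (A.4) gives $\hat\lambda\le C\Lambda(1+G)/s$. Since $\|\delta\|\le2\chi$, we then have

$$
\eta G\ge c\eta_0\frac G{1+G}\ge c\eta_0\|\delta\|^2.
$$

By (A.3), both events hold with conditional probability at least $1/3$. When the probe fails, we still have $\|\delta^+\|\le2\chi$. Therefore

$$
E\|\delta^+\|^2\le(1-c\eta_0)E\|\delta\|^2+C\eta_0a+C\eta_0^2\kappa p/m+CN^{-2}. \tag{A.7}
$$

The number of iterations $R$ is a large constant times $\ell/\eta_0$. Thus $\eta_0/m\le C\ell/N$ and $1/\eta_0\le N$. Iterating (A.7) gives

$$
E\|\hat\beta-\beta_0\|^2\le C(a+\kappa p\ell/N),
$$

which implies both assertions.

The probes use at most $CRJ\kappa p\ell^3\le N/2$ observations, and the score batches use at most $N/2$. The number of rounds is $O(RJq)=O(\ell^6/s^2)$. ∎

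### Proof of Theorem 2

Let $\rho=s/\sqrt{\chi p}$. If $\|\beta-\beta_0\|\le\rho$, a positive residual at $\beta$ implies $\varepsilon>-s$. On this ball, the curvature of $L_N$ therefore lies between the matrices

$$
\frac1N\sum_ix_ix_i^T\quad\text{and}\quad\frac1N\sum_i(1+\kappa1\{\varepsilon_i>-s\})x_ix_i^T.
$$

By (C1), (C4) and (A.1), their eigenvalues lie in $[c,C/s]$ with probability at least $1-N^{-2}$.

By Theorem 1 and (4), both $\hat\beta$ and $\tilde\beta$ lie within $\rho/4$ of $\beta_0$, except with probability $C\kappa p^2\ell/(s^2N)$. Each gradient step then contracts the distance to $\tilde\beta$ by a factor $1-cs$. In particular, the iterates remain in the ball, and $\lceil C\ell/s\rceil$ steps suffice. ∎

### Proof of Theorem 3

Each $f_i$ is convex and $A$-smooth, and $L$ is $\mu$-strongly convex. Write $\mathcal E(\beta)=L(\beta)-L(\beta_0)$, and condition on the start of a pass. Decompose the update direction as

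$$
\nabla L(u_i)+\zeta_i+e,\qquad e=\hat g-\nabla L(b).
$$

Given the past, $\zeta_i$ has mean zero. By the cocoercivity inequality for smooth convex functions [16, Theorem 2.1.5], its conditional second moment is at most $2AD_i$, where

$$
D_i=L(b)-L(u_i)-\langle\nabla L(u_i),b-u_i\rangle.
$$

Put $d_i=z_i-z_{i-1}$ and $b_i=\alpha z_i+(1-\alpha)b$. Smoothness at $u_i$ and convexity give

$$
\mathcal E(b_i)\le(1-\alpha)\{\mathcal E(b)-D_i\}+\alpha\langle\nabla L(u_i),z_i-\beta_0\rangle+\tfrac12A\alpha^2\|d_i\|^2. \tag{A.8}
$$

The projection inequality and $-\langle\zeta_i,d_i\rangle\le\eta\|\zeta_i\|^2+\|d_i\|^2/(4\eta)$ give

$$
\begin{aligned}
\langle\nabla L(u_i),z_i-\beta_0\rangle\le{}&\frac{\|z_{i-1}-\beta_0\|^2-\|z_i-\beta_0\|^2}{2\eta}-\frac{\|d_i\|^2}{4\eta}+\eta\|\zeta_i\|^2\\
&-\langle\zeta_i,z_{i-1}-\beta_0\rangle-\langle e,z_i-\beta_0\rangle.
\end{aligned}
$$

Let $z_i^0$ be the iterates obtained from the same local observations with $e=0$. They are independent of $e$. Since $\eta\alpha A=1/4$, each update is nonexpansive in $z$, so $\|z_i-z_i^0\|\le n'\eta\|e\|$. Using (1),

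$$
-E\langle e,z_i-\beta_0\rangle\le n'\eta E\|e\|^2\le2n'\eta A\{\chi+\mathcal E(b)\}/m.
$$

Insert these bounds in (A.8). Since $\alpha\le1/2$, the terms in $D_i$ and $\|d_i\|^2$ have nonpositive total. The sample size assumption gives $n'/(\alpha m)\le C\kappa p\ell/N\le1$. Averaging over $i$, we obtain

$$
E\mathcal E(b^+)\le\Big(1-\frac\alpha2\Big)\mathcal E(b)+\frac\mu2\big(\|z-\beta_0\|^2-E\|z^+-\beta_0\|^2\big)+\frac{\chi n'}{2m}. \tag{A.9}
$$

At the start of a stage, $\frac\mu2\|z-\beta_0\|^2\le\mathcal E(b)$. Summing (A.9) over the stage and using convexity gives

$$
E\mathcal E(b_{\rm end})\le\tfrac14E\mathcal E(b_{\rm start})+C\kappa p\ell/N.
$$

Since $\mathcal E(0)\le CN$, the error bound follows from strong convexity.

Each pass takes two rounds. The local samples use $R'n'\le C\kappa p\ell\le N/2$ observations. They can be chosen as required, because the machines contain at least $N/(2n')$ disjoint local blocks of size $n'$. ∎

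### Proof of Theorem 4

We first study a communication game. Put

$$
T'=T+1,\quad \Delta=\lceil10\ell\rceil,\quad M=2\Delta T',\quad D=\big\lceil\max\{n/M,\ C_1MKT'B\ell^2\}\big\rceil,
$$

where $C_1$ is a large absolute constant. Once $C_1$ is fixed, taking $c$ small in (5) makes

$$
\frac{DM^3}{\kappa p}\quad\text{and}\quad\frac{M^3\ell}p \tag{A.10}
$$

as small as we wish. In particular, $D,M\le N$, and $N$ and $\kappa$ are large.

For each *link* $e=(t,i)\in[M]\times[D]$, draw an independent uniform value $f_t(i)\in[D]$. We call $t$ the layer of the link. The *path* is defined by $i_0=1$ and $i_t=f_t(i_{t-1})$, and its links are $e_t=(t,i_{t-1})$.

Let the counts $n_{k,e}$ be independent Poisson variables with mean $1/2$, independent of $f$. The input $Z_k$ of machine $k$ consists of its counts, the values of the links with $n_{k,e}>0$, and its private randomness.

**Lemma 3:** Suppose that a $T'$-round transcript names a pair $(t,i)$ with $t>M/2$. Then $P(i=i_t)\le C/C_1+CN^{-4}$, where $C$ is absolute.

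*Proof:* Fix the public randomness, and let $\Pi_r$ be the transcript after $r$ rounds. Given $f$, the inputs are independent. They remain independent given $(f,\Pi_r)$, because consistency with a transcript is a separate condition on each $Z_k$. For machine $k$, this condition depends only on $\Pi_{r-1}$ and its own $r$th message.

*Step 1: Exposed layers.* Put $\rho=e^{-1/2}$, and define

$$
X_{k,t}(r)=\rho^{-1}P(n_{k,e_t}=0\mid f,\Pi_r)-1,
$$

$$
Y_t(r)=\Big(\sum_kX_{k,t}(r)\Big)^2+\sum_kX_{k,t}(r)^2.
$$

Each $X_{k,t}$ is a martingale starting at zero. For different $k$, the increments are conditionally independent.

Suppose that we set the counts of $e_t$ to zero on a set $\mathcal K$ of machines. By Bayes' formula, this multiplies the probability of $(f,\Pi_r)$ by $\prod_{k\in\mathcal K}(1+X_{k,t}(r))$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/5$,

$$
Y_t(r)\le\tfrac1{25},\quad|\mathcal K|\ge K-1\quad\Longrightarrow\quad\prod_{k\in\mathcal K}(1+X_{k,t}(r))\ge\tfrac12. \tag{A.11}
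$$

Let $r_t=\min\{T',\lfloor(t-1)/\Delta\rfloor\}$. Call layer $t$ *exposed* if $Y_t(r)>1/25$ for some $r\le r_t$. No layer $t\le\Delta$ is exposed.

Fix $t>\Delta$. Let $\sigma$ be the first time at which $Y_j>1/25$ for some $j\in[t-\Delta,t]$, capped at $r_t$. These layers satisfy $r_j\ge r_t-1$. Hence, if $t$ is the first exposed layer, then $Y_t(\sigma)>1/25$. Orthogonality of the martingales gives

$$
P(t\text{ is the first exposed layer})\le50\sum_kEX_{k,t}(\sigma)^2. \tag{A.12}
$$

*Step 2: A change of measure.* Fix $k$. Let $H$ be the first $j\in[t-\Delta,t-1]$ with $n_{k,e_j}=0$, and let $H=\infty$ if there is none. Then $P(H=\infty)\le2^{-\Delta}$. Define

$$
\tilde X(r)=\rho^{-1}P(n_{k,e_t}=0\mid f,H,\Pi_r)-1.
$$

This martingale starts at zero and is bounded by one in absolute value. Jensen's inequality gives

$$
EX_{k,t}(\sigma)^2\le2^{-\Delta}+\sum_rE\big[1\{r\le\sigma,H<\infty\}(\tilde X(r)-\tilde X(r-1))^2\big].
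$$

Let $P'$ be the law obtained by also setting the counts of $e_H$ to zero on all other machines, whenever $H<\infty$. The $r$th increment of $\tilde X$ is a function of $(f,H,\Pi_{r-1},Z_k)$. The density of this tuple under $P'$, relative to $P$, is

$$
\prod_{k'\ne k}(1+X_{k',H}(r-1)).
$$

By (A.11), the density is at least $1/2$ on $\{r\le\sigma,H<\infty\}$.

Under $P'$, the inputs are still independent given $(f,H)$, and the conditional law of $Z_k$ is unchanged. Thus $\tilde X$ is also the corresponding posterior martingale under $P'$. It follows that

$$
EX_{k,t}(\sigma)^2\le2^{-\Delta}+2E'\big[1\{H<\infty\}\tilde X(T')^2\big]. \tag{A.13}
$$

*Step 3: The path after an unseen link.* Work under $P'$ on $\{H<\infty\}$. Let $\mathcal G$ consist of $H$ and all values of $f$ except the value $i_H$ of $e_H$. No machine sees that value. Given $\mathcal G$, it is therefore uniform and independent of all inputs. Consequently $\tilde X(T')=U(e_t)$, where

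$$
U(e)=\rho^{-1}P'(n_{k,e}=0\mid\mathcal G,\Pi_{T'})-1.
$$

Given $\mathcal G$, the layer-$t$ counts of machine $k$ are independent, and $Z_k$ is independent of the other inputs. The transcript is determined by those other inputs and the $T'B$ bits sent by machine $k$. Pinsker's inequality and the superadditivity of mutual information for independent variables give

$$
\sum_{i\in[D]}E'[U(t,i)^2\mid\mathcal G]\le\frac{T'B\log2}{2\rho^2}\le T'B. \tag{A.14}
$$

It remains to show that $e_t$ is spread out. The successive backward preimage sizes of a fixed point satisfy $V_0=1$ and $V_{j+1}\mid V_j\sim\mathrm{Bin}(D,V_j/D)$. Hence

$$
Ee^{\lambda V_{j+1}}\le Ee^{(\lambda+\lambda^2)V_j},\qquad 0\le\lambda\le1.
$$

Starting with $\lambda=1/(4\Delta)$ gives $Ee^{V_j/(4\Delta)}\le2$ for $j\le\Delta$. By a union bound, except with probability $2N^{-7}$, every composition of at most $\Delta$ consecutive maps has all preimages of size at most $40\Delta\ell$.

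The composition taking $i_H$ to $i_{t-1}$ is determined by $\mathcal G$. When its preimages obey this bound, $e_t$ takes each value with probability at most $40\Delta\ell/D$, given $(\mathcal G,\Pi_{T'})$. Combining (A.12)–(A.14) and summing over $t$ yields

$$
P(\text{some layer is exposed})\le CMK\Big(\frac{T'B\ell^2}D+N^{-6}\Big)\le\frac C{C_1}+CN^{-4}.
$$

Finally, $r_t=T'$ for $t>M/2$. If $e_t$ is deleted from every machine, then $i_t$ is uniform and independent of the transcript. By (A.11), the probability that layer $t$ is unexposed and the transcript names $(t,i_t)$ is at most $2/D$. Summing over $t$ proves the lemma. ∎

We now embed the game in expectile regression.

*The distribution.* Choose $M+1$ disjoint blocks of coordinates, indexed by $0,\dots,M$, each of dimension $d=\lfloor p/(M+1)\rfloor$. Then $Md\ge p/2$. Fix unit vectors $a_1,\dots,a_D\in\mathbb R^d$ with

$$
|a_i^Ta_j|\le3\sqrt{\ell/d}\quad(i\ne j),\qquad\frac1D\sum_ia_ia_i^T\preceq\frac2dI,\qquad\Big\|\frac1D\sum_ia_i\Big\|^2\le\frac4D.
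$$

Normalized random sign vectors have these properties with positive probability, by Hoeffding's inequality, (A.1) and Markov's inequality. Write $a_{t,i}$ for $a_i$ placed in block $t$. Put

$$
\gamma=\frac1{10\sqrt{M\ell}},\qquad\varrho^2=(M+1)\gamma^2\in\Big[\frac1{100\ell},\frac1{50\ell}\Big].
$$

Let $P_f$ be the following mixture.

| Component | Probability | $x$ | $y$ |
|---|---|---|---|
| Link $(t,i)$ | $1/(4DM)$ | $\sqrt p\,(a_{t,f_t(i)}-a_{t-1,i})$ | $-1$ |
| Source | $\gamma^2$ | $a_{0,1}/\gamma$ | $1$ |
| Background | $3/4-\gamma^2$ | uniform on $\{-1,1\}^p$ | $-1$ |

Call $f$ *admissible* if both of the following hold:

- $D^{-1}\sum_ia_{f_t(i)}a_{f_t(i)}^T\preceq3I/d$ for all $t$;
- the links contribute a vector of norm at most $\varrho$ to $E[yx]$.

The expected squared norm of that vector is at most $Cp/(MD)$. By (A.1) and Markov's inequality, $f$ is admissible with probability at least $0.9$.

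For admissible $f$, we have

$$
\|x\|^2\le2p,\qquad\tfrac12I\preceq E[xx^T]\preceq7I,\qquad\|E[yx]\|\le2\varrho.
$$

The background gives $E|x^Tv|\ge1/(2\sqrt3)$ for unit $v$. Thus (C1) holds.

*The minimizer encodes the path.* Write $L=Q+V$, where

$$
Q(\beta)=\tfrac12E(y-x^T\beta)^2,\qquad V(\beta)=\tfrac{\kappa-1}2E(y-x^T\beta)_+^2.
$$

Consider $\beta^\circ=\gamma\sum_{t=0}^Ma_{t,i_t}$, which has norm $\varrho$. Its residual is $0$ at the source and $-1$ on the links of the path. On every other link, it is at most $-1+6\gamma\sqrt{p\ell/d}<0$. For the background, Hoeffding's inequality gives

$$
E(-1-x^T\beta^\circ)_+^2\le2\varrho^2e^{-1/(2\varrho^2)}\le2\varrho^2/\kappa.
$$

Hence $L(\beta^\circ)\le\frac12+7\varrho^2$. On the other hand, $Q(\beta)\ge\frac12-8\varrho^2+\|\beta\|^2/8$ for all $\beta$. Therefore

$$
\|\beta_0\|^2\le120\varrho^2,\qquad V(\beta_0)\le15\varrho^2, \tag{A.15}
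$$

and (C2) holds.

Let $u_t=\langle\beta_0,a_{t,i_t}\rangle$. Keeping only the source and the path in $V(\beta_0)$ gives

$$
(\gamma-u_0)_+^2+\frac1{4DM}\sum_{t=1}^M\big(\sqrt p\,(u_{t-1}-u_t)-1\big)_+^2\le\frac{30\varrho^2}{\kappa-1}.
$$

By the Cauchy–Schwarz inequality and (A.10), for every $t$,

$$
u_t\ge\gamma-\frac M{\sqrt p}-C\gamma\sqrt{\frac{DM^3}{\kappa p}}\ge\frac\gamma2. \tag{A.16}
$$

*An accurate estimator wins the game.* Let $\hat\beta_{(t)}$ be block $t$ of $\hat\beta$. Define

$$
\mathcal L_t=\{i:\langle\hat\beta_{(t)},a_i\rangle\ge\gamma/4\}
$$

if $\|\hat\beta_{(t)}\|\le41\gamma$, and let $\mathcal L_t$ be empty otherwise. Summing the vectors in a nonempty list shows that

$$
164^{-2}\le|\mathcal L_t|^{-1}+3\sqrt{\ell/d}.
$$

By (A.10), $|\mathcal L_t|\le2\cdot164^2$.

Suppose that $\|\hat\beta-\beta_0\|^2\le10^{-3}\varrho^2$. At most $0.016(M+1)$ blocks have error above $\gamma/4$. By (A.15), at most $0.075(M+1)$ blocks of $\beta_0$ have norm above $40\gamma$. With (A.16), this gives $i_t\in\mathcal L_t$ for at least half of the layers $t>M/2$.

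A machine in the game can simulate its regression sample. It takes $n_{k,e}$ copies of each link observation. It adds independent Poisson numbers of source and background observations, with means $2DM$ times their probabilities, and shuffles the result. This gives an i.i.d. sample from $P_f$ whose size is Poisson with mean $2DM$. Since $DM\ge n$, Chebyshev's inequality shows that all machines have at least $n$ observations, except with probability $2K/(DM)\le0.05$.

Assume that the protocol has squared error at most $10^{-3}\varrho^2$ with probability above $1/2$ for every admissible $f$. Run it on the simulated samples. In one more round, the master publishes a uniform $t>M/2$ and a uniform element of $\mathcal L_t$, or any element if the list is empty. This pair fits in $B$ bits, and it is correct with probability at least

$$
(0.45-0.05)\cdot\frac12\cdot\frac1{2\cdot164^2}.
$$

For large $C_1$ and small $c$, this contradicts Lemma 3. Since $\varrho^2\ge1/(100\ell)$, Theorem 4 follows. ∎

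### Rounding in Theorems 1–3

Round every transmitted coordinate toward zero on a grid of mesh $N^{-C}$, and replace any vector of norm above $N^C$ by zero. A message then has $O(p\ell)$ bits. In a probe, the master normalizes each vector before broadcasting it. All transmitted vectors thus have second moments bounded by a fixed power of $N$, so for large $C$ a replacement has probability at most $N^{-10}$.

The gradient updates and the passes of Algorithm 2 are Lipschitz in the received gradient, with constants polynomial in $N$. Rounding therefore adds at most $N^{-4}$ to (A.7), to (A.9), and to each contraction step in Theorem 2.

For a probe, work on the two events in the proof of Lemma 1(a). If $\|\hat S\|<1/2$, then $\lambda<1$, so (a) remains true and (b) is vacuous. Otherwise, each rounded multiplication equals multiplication by $\hat S+E_j$ with $\|E_j\|\le\epsilon$, where $\epsilon$ can be made any fixed inverse power of $N$. The accumulated error before normalization is at most

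$$
\{(1+2\epsilon)^q-1\}\|\hat S\|^q\|\xi\|\le4q\epsilon2^q\|\hat S^q\xi\|.
$$

Since $2^q$ is polynomial in $N$, we can ensure that $\hat\lambda$ and every $x^Tv$ change by at most $1/4$. The proof of Lemma 1 allows these changes. The stated bounds therefore hold with $B=O(p\ell)$.
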